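\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ed}{\stackrel{\triangle}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ue}{\mathbf{e}}

\begin{document}
\title{A Zero--One Law for One-Step Look-Ahead\\ in Ranking and Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when one-step look-ahead sampling attains the rate-optimal sampling ratios for independent normal alternatives. The value function is approximated by a soft minimum of pairwise comparisons at a nondecreasing temperature $\tau_t$. If $\tau_t\to\infty$ and $\tau_t/t\to0$, the ratios converge to the optimal ones almost surely, also for subset selection and complete ranking. Under every other schedule, when the best of three or more alternatives is sought, this convergence has probability zero for almost all means and variances. Temperature zero gives the approximately optimal allocation policy (AOAP) of Peng, Chong, Chen and Fu, whose asymptotic optimality theorem is therefore false as stated. Certainty-equivalent look-ahead on the exact posterior probability of correct selection, or on the exact opportunity cost, fails in the same way. We also find the ratios that AOAP approaches when the means are close, and show that its rate can be an arbitrarily small fraction of the optimal rate.
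\end{abstract}

\begin{IEEEkeywords}
simulation, ranking and selection, value function approximation, myopic policies, large deviations.
\end{IEEEkeywords}

\section{Introduction}
This paper concerns the sequential allocation of simulation replications among $k$ alternatives in order to find the one with the largest mean, a problem known as ranking and selection (R\&S). Allocation policies come mainly from two sources. The first is static optimization, as in optimal computing budget allocation \cite{ocba} and in the large deviations analysis of \cite{gj}, which identifies a rate-optimal vector $r^*$ of sampling ratios. The second is Bayesian dynamic programming, usually truncated to one step, as in the knowledge gradient \cite{kg}.

Several policies are known to have sampling ratios converging to $r^*$. They solve the static problem repeatedly \cite{gk}, tune the share of the leading alternative \cite{russo}, use the optimality conditions for $r^*$ \cite{cr19,cr23,qy}, or solve a linear program at each step \cite{wtp}. Classical one-step rules have other limits \cite{ryzhov}. Peng, Chong, Chen and Fu \cite{pccf} formulated R\&S as a stochastic control problem and derived the approximately optimal allocation policy (AOAP), which maximizes a value function approximation (VFA) one step ahead. Their Theorem~3 asserts that AOAP is consistent and that its ratios converge to $r^*$. The policy was extended to subset selection in \cite{zpzz}, and a similar conclusion is stated in \cite{lgs} for myopic rules based on Student approximations. For subset selection, a recent look-ahead rule is proved in \cite{gr} to attain at least half of the optimal rate.

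We replace Theorem~3 of \cite{pccf} by a necessary and sufficient condition. The VFA of AOAP is the temperature-zero member of a family of soft minima. Theorem~\ref{main} shows that one-step look-ahead is rate-optimal when the temperature diverges sublinearly, and that otherwise it fails almost surely at almost every instance with $k\ge3$. The positive half needs no forced exploration or optimization solver, covers subset selection and ranking, and has a convergence rate. The negative half includes AOAP. A more accurate VFA does not help: by Theorem~\ref{exact}, the exact posterior probability of correct selection (PCS) and expected opportunity cost (EOC) fail as well. Theorems~\ref{low} and~\ref{tie} describe what AOAP does in two regimes, for every choice of variances.

The closest earlier observations concern Frank--Wolfe sampling. Its difficulty with a nonsmooth objective is discussed in \cite{menard}, and \cite[Example~4]{lqy} gives a normal instance where the rule that differentiates only the smallest comparison has the wrong limit. That argument does not cover AOAP, which also reacts to the second smallest comparison, or the exact PCS, which is smooth. Smoothing a minimum is a standard device \cite{nesterov}. It has been combined with Frank--Wolfe steps in experimental design \cite{mjk}, and to our recollection an annealed soft minimum was proposed for R\&S in \cite{fb}. Our sufficiency proof adapts this device to noisy posterior means, for arbitrarily slow growth of the temperature. The main new argument is the proof of necessity. It uses occupation measures on a compactified space, in the manner of \cite{hk}, and then shows that a whole curve of instances with different optimal ratios shares the same local dynamics.

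Section~\ref{form} defines the policies. Section~\ref{opt} states the zero--one law and proves sufficiency, and Section~\ref{nec} proves necessity. Section~\ref{aoap} studies AOAP, and Section~\ref{con} concludes.

\section{Problem Formulation}\label{form}
Replications of alternative $i$ are independent $N(\mu_i,\sigma_i^2)$ variables with $\sigma_i>0$ known. The policy uses fixed independent priors $N(\mu_i^{(0)},(\sigma_i^{(0)})^2)$, which may be flat, and starts with a fixed positive number of replications of each alternative. Let $\mathcal E_t$ be the information after $t$ replications, let $t_i$ of them belong to $i$, and put $r_i^{(t)}\ed t_i/t$. The posterior of $\mu_i$ is $N(m_i,\sigma_i^2/n_i)$, where $n_i\ed t_i+\sigma_i^2/(\sigma_i^{(0)})^2$. We usually suppress $t$ in $m$ and $n$. If the next replication goes to $A_{t+1}=a$, then
\begin{equation}\label{update}
m_a\leftarrow m_a+\frac{\sigma_aZ_{t+1}+\mu_a-m_a}{n_a+1},\qquad n_a\leftarrow n_a+1,
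\end{equation}
where the $Z_t$ are independent standard normal variables.

Probabilities refer to a fixed $\mu$ with distinct coordinates, labeled so that $\mu_1>\cdots>\mu_k$. Bayesian statements follow by integrating over the prior. For given sample sizes, the posterior means are independent and have densities. Hence, almost surely, they never coincide with one another or with a true mean.

A selection problem is a family of sets of ordered pairs of alternatives, each set involving every alternative. We require that each $x\in\R^k$ with distinct coordinates satisfies ``$x_i>x_j$ for all $(i,j)\in\cC$'' for exactly one set $\cC=\cC(x)$ in the family. The answer reported at step $t$ is $\cC(m)$. For selecting the best, $\cC(\mu)=\{(1,j):j\ge2\}$. For selecting a top subset, $\cC(\mu)$ pairs each member with each nonmember. For ranking, it consists of the consecutive pairs.

For $p=(i,j)$, define
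$$\Delta_p\ed\mu_i-\mu_j,\qquad h_p(n)\ed\left(\frac{\sigma_i^2}{n_i}+\frac{\sigma_j^2}{n_j}\right)^{-1},\qquad \Gamma(r)\ed\min_{p\in\cC(\mu)}\Delta_p^2h_p(r).$$
The large deviations rate of the static allocation $r$ is $\Gamma(r)/2$. The function $\Gamma$ is Lipschitz, nondecreasing and homogeneous of degree one, and it vanishes on the boundary of the simplex. Its maximizer $r^*$ on the simplex is unique: in the variables $v_i=\sigma_i^2/n_i$, minimizing $\sum_i n_i$ subject to $\Gamma(n)\ge1$ is a strictly convex program with linear constraints. Put $\Gamma^*\ed\Gamma(r^*)$. For selecting the best we write $j$ for the pair $(1,j)$, and $r^*$ is the unique positive probability vector such that \cite{gj}
\begin{equation}\label{gj}
\Delta_2^2h_2(r)=\cdots=\Delta_k^2h_k(r),\qquad \frac{r_1^2}{\sigma_1^2}=\sum_{j\ge2}\frac{r_j^2}{\sigma_j^2}.
\end{equation}

The comparisons and their certainty-equivalent increments are
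$$G_p(t)\ed(m_i-m_j)^2h_p(n),\qquad b_{p,a}(t)\ed(m_i-m_j)^2\left[h_p(n+\ue_a)-h_p(n)\right],$$
where $\ue_a$ is a unit vector. Let $V_\tau(x)\ed-\tau\log\sum_pe^{-x_p/\tau}$ for $\tau>0$, and $V_0(x)\ed\min_px_p$. Given a deterministic nondecreasing sequence $\tau_t\ge0$, the look-ahead policy is
\begin{equation}\label{policy}
A_{t+1}=\arg\max_{a=1,\ldots,k}V_{\tau_t}\left(G(t)+b_a(t)\right),
\end{equation}
where the vectors are indexed by $\cC(m)$ and ties are broken in a fixed order. For selecting the best, a step costs $O(k)$ operations, and $\tau_t\equiv0$ is exactly the AOAP of \cite{pccf}.

\section{Rate Optimality of Look-Ahead Policies}\label{opt}
Section~\ref{law} states the main result. Section~\ref{prel} gives two lemmas, and Section~\ref{suf} proves sufficiency.

\subsection{Zero--One Law}\label{law}
\begin{theorem}\label{main}
Consider policy (\ref{policy}) and the condition
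\begin{equation}\label{cond}
\tau_t\to\infty\quad\text{and}\quad\tau_t/t\to0.
\end{equation}
\begin{itemize}
\item[(a)] If (\ref{cond}) holds, then for every selection problem, every $\sigma$ and every $\mu$ with distinct coordinates, almost surely $\cC(m)=\cC(\mu)$ eventually, $r^{(t)}\to r^*$, and
$$\Gamma^*-\Gamma(r^{(t)})=O\left(\sqrt{\frac{\log\log t}{t}}+\frac{\tau_t}{t}+\frac1t\sum_{s\le t}\frac1{1+\tau_s}\right).$$
\item[(b)] If (\ref{cond}) fails, then for selecting the best of any $k\ge3$ alternatives,
$$P\left(r^{(t)}\to r^*\right)=0\quad\text{for Lebesgue-almost every }(\mu,\sigma).$$
\end{itemize}
\end{theorem}

\noindent\textbf{Remark.} With $d^2=\min_pG_p(t)$, the posterior probability of a wrong answer lies between $\Phi(-d)$ and $|\cC(m)|\Phi(-d)$, where $\Phi$ is the standard normal distribution function. Under (a) it is therefore $\exp\{-t\Gamma^*/2+o(t)\}$. The choice $\tau_t=\sqrt t$ gives the error $O(\sqrt{\log\log t/t})$. As in \cite{pccf}, rate optimality refers to the sampling ratios. The frequentist error probability of an adaptive policy is a different quantity (see \cite{wz,lw}).

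\subsection{Consistency and Increments}\label{prel}
For $a\in p$, direct calculation gives
\begin{equation}\label{h}
\frac{n_a}{n_a+1}\,\partial_ah_p(n)\le h_p(n+\ue_a)-h_p(n)\le\partial_ah_p(n)=\frac{h_p(n)^2\sigma_a^2}{n_a^2}\le\frac{h_p(n)}{n_a}\le\frac1{\sigma_a^2}.
\end{equation}
In particular, $b_{p,a}\le G_p/n_a$.

\begin{lemma}\label{cons}
Every alternative is sampled infinitely often, almost surely, under (\ref{cond}) and also under AOAP.
\end{lemma}
\begin{IEEEproof}
Each $m_i$ either converges to $\mu_i$ or is eventually constant. The limits are distinct, so $\cC(m)$ is eventually constant. Suppose that $i$ is sampled finitely often. By (\ref{h}) and the monotonicity of $h_p$, for each pair $p\ni i$ the sequence $G_p$ is bounded and $b_{p,i}$ is eventually bounded away from zero.

Under (\ref{cond}), the policy eventually maximizes
$$g_a=\tau_t\sum_pe^{-G_p/\tau_t}\left(1-e^{-b_{p,a}/\tau_t}\right),$$
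and $\liminf g_i>0$. For every $a$ we have $g_a\le\sum_pe^{-G_p/\tau_t}G_p/n_a\le k^2\tau_t/n_a$. The sampled alternative has $t_a\ge t/(2k)$ infinitely often, since otherwise $\sum_at_a\le t/2+O(1)$. Along those times $\max_ag_a\to0$, a contradiction.

Under AOAP, the gain $V_0(G+b_a)-V_0(G)$ is at most $\min_pG_p/n_a$. It thus tends to zero for every infinitely sampled $a$. Let $L$ be the eventual leader. If $L$ is sampled finitely often, its gain is at least $\min_pb_{p,L}$, which stays away from zero. Otherwise $G_{(L,j)}\to\infty$ for infinitely sampled $j$, and $G_{(L,j)}\to(\mu_L-m_j)^2n_j/\sigma_j^2$ for the other $j$. These finite limits are almost surely distinct, so the gain of the $j$ with the smallest limit stays away from zero. In both cases a finitely sampled alternative is eventually preferred to all infinitely sampled ones, which is impossible.
\end{IEEEproof}

From now on, $G(t)$ and $b_a(t)$ are indexed by $\cC\ed\cC(\mu)$ for all $t$. They are the vectors used by the policy once $m$ is close to $\mu$. Define
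$$\beta_{p,a}(t)\ed\Delta_p^2\,\partial_ah_p(n)\le\Delta_p^2/\sigma_a^2,\qquad\omega_t\ed\max_i\left\{|m_i-\mu_i|+1/n_i\right\}.$$

\begin{lemma}\label{inc}
If $\omega_t\le1$, then $|b_{p,a}-\beta_{p,a}|\le C\omega_t$ for all $p,a$, and for $a=A_{t+1}$,
$$\left|G_p(t+1)-G_p(t)-\left(\beta_{p,a}\pm2\sqrt{\beta_{p,a}}\,Z_{t+1}\right)\right|\le C\omega_t(1+Z_{t+1}^2).$$
The sign is positive if $a$ is the first member of $p$ and negative otherwise. The constant depends only on $\sigma$ and an upper bound for the gaps $\Delta_p$.
\end{lemma}
\begin{IEEEproof}
All terms on the left vanish if $a\notin p$. Let $a\in p=(i,j)$. The first bound follows from (\ref{h}). Put $D=m_i-m_j$ and $h^+=h_p(n+\ue_a)$, and let $u$ be the change in $D$ given by (\ref{update}). Then
$$G_p(t+1)-G_p(t)=b_{p,a}+h^+(2Du+u^2).$$
By (\ref{h}), $h^+/(n_a+1)=h_p(n)/n_a+O(\omega_t)$, and this quantity is bounded. Substituting $D=\Delta_p+O(\omega_t)$ and $\sqrt{\beta_{p,a}}=\Delta_ph_p(n)\sigma_a/n_a$ gives the second bound.
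\end{IEEEproof}

We use two consequences of the strong law without further comment. A martingale whose increments have bounded conditional variances is $o(t)$ almost surely. Also, $\sum_{s<t}\alpha_s(1+Z_{s+1}^4)=o(t)$ almost surely on the event $\alpha_s\to0$.

\subsection{Sufficiency}\label{suf}
The function $V_\tau$ is concave and nondecreasing, and $V_\tau(x+c\mathbf1)=V_\tau(x)+c$. For $\tau>0$ its gradient is the probability vector $w_p\propto e^{-x_p/\tau}$. Its second derivative in direction $u$ is $-\mathrm{Var}_w(u)/\tau$, and its derivative in $\tau$ is minus the entropy of $w$. Hence
\begin{equation}\label{taylor}
|V_\tau(x+u)-V_\tau(x)-w\cdot u|\le\frac{\|u\|_\infty^2}{2\tau},\qquad|V_\tau(x)-V_{\tau'}(x)|\le|\tau-\tau'|\log|\cC|.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{main}(a)]
By Lemma~\ref{cons}, $\omega_t\to0$, and so $\cC(m)=\cC$ eventually. The Cauchy--Schwarz inequality gives
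$$\sum_ar_a^*\,\partial_ah_p(n)=h_p(n)^2\sum_{a\in p}\frac{r_a^*\sigma_a^2}{n_a^2}\ge h_p(r^*).$$
Thus $\sum_ar_a^*\beta_{p,a}\ge\Gamma^*$ for every $p$, and $\max_aw\cdot\beta_a\ge\Gamma^*$ for $w=\nabla V_{\tau_t}(G(t))$. By (\ref{policy}), (\ref{taylor}) and Lemma~\ref{inc}, for large $t$,
$$w\cdot\beta_{A_{t+1}}\ge\Gamma^*-C(\omega_t+1/\tau_t).$$
Put $U_t=V_{\tau_t}(G(t))$. Applying (\ref{taylor}) and Lemma~\ref{inc} to the actual increment gives
$$U_{t+1}-U_t\ge\Gamma^*+\xi_tZ_{t+1}-C(\omega_t+1/\tau_t)(1+Z_{t+1}^4)-(\tau_{t+1}-\tau_t)\log|\cC|,$$
where $\xi_t=\sum_p\pm2w_p\sqrt{\beta_{p,A_{t+1}}}$ is bounded and $\mathcal E_t$-measurable. Summation yields $U_t\ge\Gamma^*t-o(t)$. On the other hand,
$$U_t\le\min_pG_p(t)\le t\,\Gamma(r^{(t)})+C(1+t\omega_t).$$
Hence $\Gamma(r^{(t)})\to\Gamma^*$, and uniqueness of the maximizer gives $r^{(t)}\to r^*$.

All counts now grow linearly, so $\omega_t=O(\sqrt{\log\log t/t})$ by the law of the iterated logarithm. The martingale $\sum_{s<t}\xi_sZ_{s+1}$ is a Brownian motion evaluated at a time of order at most $t$, so it is $O(\sqrt{t\log\log t})$. For a positive nonincreasing sequence $\alpha_s$, summation by parts gives $\sum_{s<t}\alpha_s(1+Z_{s+1}^4)=O(\sum_{s<t}\alpha_s)$. Summing the same inequality with these estimates proves the rate.
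\end{IEEEproof}

\section{Necessity of the Temperature Condition}\label{nec}
In this section we select the best of $k\ge3$ alternatives. Let $J\ed\{2,\ldots,k\}$ and $E\ed\{r^{(t)}\to r^*\}$. For $j\in J$, define
\begin{equation}\label{epsdel}
\varepsilon_j\ed\left(\frac{\Gamma^*\sigma_1}{r_1^*\Delta_j}\right)^2,\qquad\delta_j\ed\left(\frac{\Gamma^*\sigma_j}{r_j^*\Delta_j}\right)^2.
\end{equation}
From (\ref{gj}),
\begin{equation}\label{rel}
\varepsilon_2>\cdots>\varepsilon_k>0,\qquad\sum_{j\in J}\frac{\varepsilon_j}{\delta_j}=1,\qquad r_1^*\varepsilon_j+r_j^*\delta_j=\Gamma^*.
\end{equation}
Since $k\ge3$, we have $\varepsilon_j<\delta_j$. On $E$, both $b_a(t)$ and $\beta_a(t)$ converge to $\beta_a^*$, where $\beta_1^*\ed(\varepsilon_j)_{j\in J}$ and $\beta_j^*\ed\delta_j\ue_j$. By Lemma~\ref{inc}, on $E$,
\begin{equation}\label{frozen}
G(t+1)-G(t)=u_{A_{t+1}}(Z_{t+1})+o(1)(1+Z_{t+1}^2),
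\end{equation}
where
$$u_1(z)\ed\left(\varepsilon_j+2\sqrt{\varepsilon_j}\,z\right)_{j\in J},\qquad u_j(z)\ed\left(\delta_j-2\sqrt{\delta_j}\,z\right)\ue_j.$$

\begin{proposition}\label{imp}
Fix $\tau\in[0,\infty)$, and consider a policy that is a Borel function of $\sigma$ and the data. Suppose that for each $(\mu,\sigma)$ there is a constant $\zeta\in\R^J$ such that, almost surely on $E$,
\begin{equation}\label{near}
\max_aV_\tau(G(t)+\zeta+\beta_a^*)-V_\tau(G(t)+\zeta+\beta^*_{A_{t+1}})\to0.
\end{equation}
Then $P(E)=0$ for Lebesgue-almost every $(\mu,\sigma)$.
\end{proposition}

Sections~\ref{chain}--\ref{param} prove the proposition and Theorem~\ref{main}(b). Section~\ref{exv} treats the exact value functions.

\subsection{Limiting Markov Chains}\label{chain}
For nonempty $S\subset J$, let $\mathcal X_S$ be $\R^S$ modulo constant vectors, with Lebesgue measure (a point mass if $|S|=1$). In this subsection all vectors are restricted to $S$. An action $a\in S\cup\{1\}$ is \emph{greedy} at $x\in\mathcal X_S$ if it maximizes $V_\tau(x+\beta_a^*)$. A \emph{stationary law} is a distribution of $(x,a)$ under which $a$ is almost surely greedy at $x$ and $x+u_a(Z)$ has the same law as $x$, where $Z$ is an independent standard normal variable.

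\begin{lemma}\label{uniq}
For each $S$ there is at most one stationary law. If it exists, its action probabilities $f_a^S$ satisfy $f_j^S>0$ for all $j\in S$.
\end{lemma}
\begin{IEEEproof}
The gain $V_\tau(x+\beta_a^*)-V_\tau(x)$ of action $1$ is at least $\min_j\varepsilon_j$. The gain of $j$ tends to zero uniformly as $x_j-\min x\to\infty$. When all other coordinates move far above $x_j$, the gains of $j$ and $1$ tend to $\delta_j$ and $\varepsilon_j<\delta_j$. Hence there is $W$ such that:
\begin{itemize}
\item[(i)] $j$ is not greedy if $x_j>\min x+W$;
\item[(ii)] $j$ is the only greedy action if all other coordinates exceed $x_j+W$.
\end{itemize}
Let $O$ be the set of states with $|x_i-x_j|>W$ for all $i\ne j$. Consider the chain $x\mapsto x+u_a(Z)$ under any measurable, possibly randomized, choice of greedy actions. We claim that from every state it reaches every subset of $O$ of positive Lebesgue measure with positive probability.

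First, it can reach $O$. If action $1$ is taken, all large $Z$ lead into $O$, because the $\varepsilon_j$ are distinct. If $j\in S$ is taken, then with positive probability $x_j$ lands more than $W$ above all other coordinates. By (i), it is not chosen again while an unmoved coordinate remains below it. At most $|S|-1$ such moves lead into $O$.

Next, start from $x\in O$. Every point of $O$ has representatives $x'$ with $\min x'>\max x+W$. Replace the coordinates of $x$ by those of $x'$ in increasing order of $x$. The state stays in $O$, and by (ii) this is the order in which the actions are taken. So after $|S|$ steps the law of the chain dominates a positive density on the set of such $x'$. This proves the claim. Consequently, every nonzero finite invariant measure charges every subset of $O$ of positive Lebesgue measure.

Now take a stationary law. Its $x$-marginal $\lambda$ is invariant for a chain of the above kind. That chain preserves absolute continuity, since its kernel is dominated by a finite sum of random translations. The image of the absolutely continuous part of $\lambda$ is thus absolutely continuous, is dominated by $\lambda$, and has the same mass. So this part is invariant, and hence so is the singular part. By the claim, the singular part vanishes.

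The greedy action is unique Lebesgue-almost everywhere. For $\tau>0$, the quantities $\exp\{-V_\tau(x+\beta_a^*)/\tau\}$ are distinct linear forms in $(e^{-x_j/\tau})_{j\in S}$. For $\tau=0$ and $|S|\ge2$, let $x_j$ be the smallest coordinate and $x_i$ the next. The only greedy action is $1$ if $x_i-x_j<\varepsilon_j$, and $j$ if $x_i-x_j>\varepsilon_j$.

The marginals $\lambda,\lambda'$ of two stationary laws are therefore invariant for the same chain. If they differed, the positive and negative parts of $\lambda-\lambda'$ would be mutually singular nonzero invariant measures, contradicting the claim. This proves uniqueness. Finally, $f_j^S>0$ follows from the claim and (ii).
\end{IEEEproof}

\noindent\textbf{Remark.} For fixed $\tau$, the numbers $f_a^S$ depend only on $(\varepsilon_j,\delta_j)_{j\in S}$. Proper subsets $S$ are needed because some comparisons may drift far above the others.

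\subsection{Occupation Measures}
\begin{lemma}\label{occ}
Under (\ref{near}), suppose that $P(E)>0$. Then for some $l\in J$ the set $S=\{l,\ldots,k\}$ has a stationary law, and
\begin{equation}\label{graphs}
r_1^*=f_1^S\quad\text{if }l=2,\qquad\quad f_1^S>0\ \text{ and }\ \varepsilon_{l-1}=\varepsilon_l+\delta_lf_l^S/f_1^S\quad\text{if }l>2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal Y$ be the closure in $[-\infty,\infty]^{J\times J}$ of the set of arrays $(x_i-x_j)_{i,j}$ with $x\in\R^J$. It is a compact metrizable space, and $(y\oplus u)_{ij}\ed y_{ij}+u_i-u_j$ is jointly continuous in $y\in\mathcal Y$ and $u\in\R^J$. The functions $x_i(y)\ed\max_jy_{ij}\in[0,\infty]$ are continuous and have minimum zero over $i$. By continuity, $y_{ij}=x_i(y)-x_j(y)$ whenever $x_j(y)<\infty$. The sets
$$F_S\ed\{y:\ x_j(y)<\infty\text{ if and only if }j\in S\},\qquad\emptyset\ne S\subset J,$$
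partition $\mathcal Y$, and each is preserved by $\oplus$.

Let $y(t)$ be the array of differences of $G(t)+\zeta$, and let $\nu_T$ be the empirical distribution of $(y(t),A_{t+1})$ up to time $T$. For a function $\varphi$, put
$$\mathcal L\varphi(y,a)\ed\E\,\varphi(y\oplus u_a(Z))-\varphi(y).$$
We use a countable dense family of continuous functions on $\mathcal Y$, together with the functions $(y_{ij}-R)^+$, $R\in\mathbb N$. For the latter, $\mathcal L\varphi$ extends continuously to $\mathcal Y$ and is bounded uniformly in $R$. Its value is $\beta^*_{i,a}-\beta^*_{j,a}$ where $y_{ij}=\infty$, and zero where $y_{ij}=-\infty$.

For each of these functions, $\int\mathcal L\varphi\,d\nu_T\to0$ almost surely on $E$. Indeed, $\varphi(y(T))=o(T)$, because $G_j(T)/T\to\Gamma^*$ for all $j$. By (\ref{frozen}) and uniform continuity under shifts, replacing $\varphi(y(t+1))$ by $\varphi(y(t)\oplus u_{A_{t+1}}(Z_{t+1}))$ in the telescoping sum changes it by $o(T)$. The resulting sum differs from $\sum_t\mathcal L\varphi(y(t),A_{t+1})$ by a martingale that is $o(T)$.

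Fix a path in $E$ on which these limits and (\ref{near}) hold, and let $\nu$ be a weak limit point of $\nu_T$. Then $\nu(a=1)=r_1^*$, and under $\nu$ the variables $y\oplus u_a(Z)$ and $y$ have the same law. The function $V_\tau(x(y)+\beta_a^*)$, with infinite coordinates omitted, is continuous on $\mathcal Y$. So by (\ref{near}), $a$ maximizes it $\nu$-almost surely. In particular, $a\ne i$ where $x_i(y)=\infty$, since $i$ has zero gain there. It follows that whenever $\nu(F_S)>0$, conditioning $\nu$ on $F_S$ and keeping the coordinates in $S$ gives the stationary law of Lemma~\ref{uniq}.

Let $R\to\infty$ in $\int\mathcal L(y_{ij}-R)^+d\nu=0$. The integrand tends to zero unless $y_{ij}=\infty$, and there $a\ne i$. By bounded convergence,
\begin{equation}\label{flux}
(\varepsilon_i-\varepsilon_j)\,\nu(y_{ij}=\infty,\,a=1)=\delta_j\,\nu(y_{ij}=\infty,\,a=j).
\end{equation}
Suppose that $\nu(F_S)>0$, $j\in S$ and $i\in J\setminus S$. Then $y_{ij}=\infty$ on $F_S$, so the right side is at least $\delta_j\nu(F_S)f_j^S>0$. Hence $\varepsilon_i>\varepsilon_j$, that is, $i<j$. Thus only sets of the form $S=\{l,\ldots,k\}$ carry mass.

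Take the largest such $l$. If $l=2$, all mass is on $F_J$, and $r_1^*=f_1^J$. If $l>2$, every other set with mass contains both $l-1$ and $l$. Then $\{y_{l-1,l}=\infty\}=F_S$ up to a $\nu$-null set, and (\ref{flux}) gives $(\varepsilon_{l-1}-\varepsilon_l)f_1^S=\delta_lf_l^S>0$.
\end{IEEEproof}

\subsection{Change of Parameters}\label{param}
The limiting chains depend on the instance only through $(\varepsilon,\delta)$. We now show that $r_1^*$ can be varied while $(\varepsilon,\delta)$ stays fixed.

\begin{IEEEproof}[Proof of Proposition~\ref{imp}]
It suffices to treat one ordering of the means. Consider the vectors
$$\vartheta=(\mu_1,\sigma_1,r_1,\varepsilon_2,\ldots,\varepsilon_k,\delta_3,\ldots,\delta_k)\in\R^{2k}$$
with $\sigma_1>0$, $\varepsilon_2>\cdots>\varepsilon_k>0$, $\delta_j>0$, $\sum_{j\ge3}\varepsilon_j/\delta_j<1$ and $0<r_1<g/\varepsilon_2$. Here
$$\delta_2\ed\frac{\varepsilon_2}{1-\sum_{j\ge3}\varepsilon_j/\delta_j},\qquad g\ed\Big(\sum_{j\in J}\delta_j^{-1}\Big)^{-1}.$$
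On this open set, define a smooth map $\Psi(\vartheta)=(\mu,\sigma)$ by
$$r_j=\frac{g-r_1\varepsilon_j}{\delta_j},\qquad\mu_j=\mu_1-\frac{g\sigma_1}{r_1\sqrt{\varepsilon_j}},\qquad\sigma_j=\sigma_1\frac{r_j}{r_1}\sqrt{\frac{\delta_j}{\varepsilon_j}},\qquad j\in J.$$
Then $r$ is a positive probability vector, and
$$\frac{\sigma_1^2}{r_1}+\frac{\sigma_j^2}{r_j}=\frac{g\sigma_1^2}{r_1^2\varepsilon_j}=\frac{\Delta_j^2}{g},\qquad\sum_{j\in J}\frac{r_j^2}{\sigma_j^2}=\frac{r_1^2}{\sigma_1^2}\sum_{j\in J}\frac{\varepsilon_j}{\delta_j}=\frac{r_1^2}{\sigma_1^2}.$$
By (\ref{gj}), the instance $\Psi(\vartheta)$ has $r^*=r$ and $\Gamma^*=g$, and (\ref{epsdel}) returns the given $\varepsilon$ and $\delta$. Conversely, every instance arises in this way. Indeed, dividing the last relation in (\ref{rel}) by $\delta_j$ and summing gives $\Gamma^*=g$, and the formulas defining $\Psi$ then follow from (\ref{epsdel}) and (\ref{rel}).

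Let $B$ be the set of $\vartheta$ for which $P(E)>0$. It is a Borel set, because the trajectory is a Borel function of $(\vartheta,Z_1,Z_2,\ldots)$. Each point of $B$ satisfies one of the $k-1$ relations (\ref{graphs}). By Lemma~\ref{uniq}, each relation determines one coordinate of $\vartheta$ from the others: $r_1$ if $l=2$, and $\varepsilon_{l-1}$ if $l>2$.

Suppose that $B$ has positive measure. By continuity of translation in $L^1$, it contains a translate of the grid $\{s,2s,\ldots,ks\}^{2k}$ for some small $s>0$. Each relation holds at no more than $k^{2k-1}$ of these $k^{2k}$ points, so $k-1$ relations cannot cover the grid. Hence $B$ is null, and so is its smooth image $\Psi(B)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}(b)]
If $\tau_t$ is bounded, it has a finite limit $\tau$. On $E$ we have $b_a(t)\to\beta_a^*$, so (\ref{policy}) and the second bound in (\ref{taylor}) give (\ref{near}) with $\zeta=0$. Proposition~\ref{imp} applies.

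Otherwise $\limsup\tau_t/t>0$. By monotonicity, there are $c>0$ and arbitrarily large $T$ with $\tau_t\ge cT$ on $[T,2T]$. On $E$ the differences $G_i-G_j$ are $o(t)$, so along these intervals the weights $w_j$ tend to $1/(k-1)$. By (\ref{taylor}), the gain of $j\in J$ tends to $\delta_j/(k-1)$. If $\delta_2\ne\delta_3$, one of the alternatives $2$ and $3$ receives no replication during $[T,2T]$ for large such $T$, which is impossible on $E$. The equation $\delta_2=\delta_3$ determines $\varepsilon_2$ smoothly from the other coordinates of $\vartheta$, so it holds only on a null set of instances.
\end{IEEEproof}

\subsection{Exact Value Functions}\label{exv}
The VFA in \cite{pccf} stands in for the posterior PCS of the leader. We now remove this approximation and keep only certainty equivalence.

\begin{theorem}\label{exact}
Let $k\ge3$. Suppose that $A_{t+1}$ maximizes over $a$ the exact posterior PCS of the leader at the state $(m,n+\ue_a)$, or that it minimizes the exact posterior EOC at that state. Then $P(r^{(t)}\to r^*)=0$ for Lebesgue-almost every $(\mu,\sigma)$.
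\end{theorem}
\begin{IEEEproof}
Work on $E$ with $t$ large, and fix $a$. Let $W_j$ be the mean of $j$ minus the mean of alternative $1$, as a random variable under the posterior $(m,n+\ue_a)$. The two losses are $P(\max_jW_j>0)$ and $\E\max_jW_j^+$, computed under this posterior. The normal variable $W_j$ has mean $-\Delta_j+o(1)$, which lies $d_j$ standard deviations below zero, where $d_j^2=G_j+b_{j,a}\sim\Gamma^*t$. By the normal tail expansions,
$$P(W_j>0)\sim\frac{e^{-d_j^2/2}}{\sqrt{2\pi\Gamma^*t}},\qquad\E W_j^+\sim\frac{\Delta_je^{-d_j^2/2}}{\sqrt{2\pi}\,(\Gamma^*t)^{3/2}}.$$
For $i\ne j$, the correlation of $W_i$ and $W_j$ converges to some $\rho<1$. Their minimum is at most their convex combination with weights inversely proportional to the standard deviations. The mean of that combination lies $(1+o(1))(d_i+d_j)/\sqrt{2+2\rho}$ standard deviations below zero. So $P(\min(W_i,W_j)>0)$ and $\E\min(W_i,W_j)^+$ are at most $\exp\{-\Gamma^*t/(1+\rho)+o(t)\}$, which is negligible compared with the displayed terms.

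For nonnegative numbers, $\sum_jx_j-\sum_{i<j}\min(x_i,x_j)\le\max_jx_j\le\sum_jx_j$. Hence each loss is asymptotic to the sum of its marginal terms, and
$$-2\log(\text{loss})=V_2(G(t)+\zeta+\beta_a^*)+c_t+o(1),$$
where $c_t$ does not depend on $a$. Here $\zeta=0$ for the PCS and $\zeta_j=-2\log\Delta_j$ for the EOC. This is (\ref{near}) with $\tau=2$, so Proposition~\ref{imp} applies.
\end{IEEEproof}

\noindent\textbf{Remark.} The proof also covers the Bonferroni approximations, which are the sums of the marginal terms. These give the known-variance analogues of two procedures in \cite{lgs}. The procedures studied there use estimated variances and lie outside our model.

\section{Sampling Ratios of AOAP}\label{aoap}
We now take $\tau_t\equiv0$, select the best, and allow any $\sigma$. Put $q_i\ed n_i/\sigma_i$ and $\gamma_t\ed\Gamma(n)$, which is nondecreasing in $t$. Define
$$\theta\ed\max_{j\ge2}\frac{\sigma_1+\sigma_j}{\Delta_j^2},\qquad n_1^\circ\ed\sigma_1\theta,\qquad n_j^\circ\ed\frac{\sigma_j^2}{\Delta_j^2-\sigma_1/\theta}\le\sigma_j\theta,\qquad r^\circ\ed\frac{n^\circ}{\sum_in_i^\circ}.$$

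\begin{lemma}\label{rule}
Under AOAP, the following hold almost surely for large $t$, with $i,j\ge2$.
\begin{itemize}
\item[(i)] If $A_{t+1}=j$, then $q_j\le q_1+1/\sigma_1$, and $G_i-G_j\ge b_{j,1}$ for all $i\ne j$.
\item[(ii)] If $A_{t+1}=1$ and $j$ minimizes $G_j$, then $q_1\le q_j+1/\sigma_j$, or $G_i-G_j\le b_{j,1}$ for some $i\ne j$.
\item[(iii)] $q_j\le q_1+O(1)$, $\ n_1\ge(1-o(1))\gamma_tn_1^\circ$, and $\ n_j\le(1+o(1))\gamma_tn_j^\circ$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{cons}, alternative $1$ is eventually the leader. Its score is $\min_i(G_i+b_{i,1})$, and the score of $j$ is $\min\{G_j+b_{j,j},\min_{i\ne j}G_i\}$. If $j$ is chosen, its score is below $G_i+b_{i,1}$ for all $i\ne j$, so the leader's score equals $G_j+b_{j,1}$. This gives $b_{j,1}\le b_{j,j}$ and $G_i-G_j\ge b_{j,1}$. If the leader is chosen, the score of $j$ is at most $G_j+b_{j,1}$. Since $b_{j,1}-b_{j,j}$ has the sign of $n_j(n_j+1)/\sigma_j^2-n_1(n_1+1)/\sigma_1^2$, (i) and (ii) follow.

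The first bound in (iii) follows from (i), because $q_1$ is nondecreasing. It gives $\gamma_t\le\Delta_j^2h_j(n)\le(1+o(1))q_1\Delta_j^2/(\sigma_1+\sigma_j)$ for all $j$, which is the second bound. When $j$ is sampled it minimizes $G_j$, so $\Delta_j^2h_j(n)=(1+o(1))\gamma_t$, and
$$\frac{\sigma_j^2}{n_j}=\frac1{h_j(n)}-\frac{\sigma_1^2}{n_1}\ge\frac{\Delta_j^2-\sigma_1/\theta-o(1)}{\gamma_t}.$$
This is the third bound at those times. Monotonicity of $\gamma_t$ extends it to all large $t$.
\end{IEEEproof}

\noindent\textbf{Remark.} The lemma locates the gap in \cite{pccf}. To obtain the second equation of (\ref{gj}), the proof there asserts that AOAP moves $r_1$ in the direction that increases the common value of the comparisons. AOAP does not evaluate this derivative. Near $r^*$, it samples the leader according to whether the two smallest comparisons are within one increment of each other. The consistency assertion of \cite{pccf} is correct, by Lemma~\ref{cons}.

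\subsection{Small Differences Between Means}
When the gaps are small relative to the noise, AOAP replaces the Euclidean norm in (\ref{gj}) by the maximum norm.

\begin{theorem}\label{low}
Under AOAP, almost surely every limit point $r$ of $r^{(t)}$ satisfies
\begin{equation}\label{sup}
0\le r_1-\sigma_1\max_{j\ge2}\frac{r_j}{\sigma_j}\le\kappa\ed\frac1{2\sigma_1}\sum_{2\le i<j\le k}\frac{\Delta_j^2}{\Delta_j-\Delta_i}.
\end{equation}
If $\mu=s\bar\mu$ with $\bar\mu$ and $\sigma$ fixed, then $r^\circ$ does not depend on $s$, and $r=r^\circ+O(s)$ as $s\downarrow0$, with a deterministic constant.
\end{theorem}
\begin{IEEEproof}
The lower bound follows from Lemma~\ref{rule}(iii). Fix $2\le i<j$, and call $t$ \emph{close} if $|G_i-G_j|\le\max(b_{i,1},b_{j,1})$. Write $h_l=h_l(n)$ and $d_l=(m_1-m_l)\sqrt{h_l}$. Since $b_{l,1}\le G_l/n_1$, we have $G_i/G_j\to1$ along close times. Also $b_{l,1}\sim\Delta_l^2h_l^2\sigma_1^2/n_1^2$ by (\ref{h}). So along close times $b_{j,1}/b_{i,1}\to\Delta_i^2/\Delta_j^2<1$ and $d_i+d_j\sim2\Delta_i\sqrt{h_i}$. For any fixed $\alpha>0$, all large close times therefore satisfy
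\begin{equation}\label{land}
\left|\frac{\Delta_j\sqrt{h_j}}{\Delta_i\sqrt{h_i}}-1\right|\le\alpha,\qquad\max(q_i,q_j)\le(1+\alpha)q_1,\qquad|d_i-d_j|\le(1+\alpha)\frac{\Delta_i\sqrt{h_i}}{2n_1}.
\end{equation}

Let $H_t$ be the event that $A_t\in\{1,i,j\}$ and (\ref{land}) holds at time $t$. The counts at time $t$ are $\mathcal E_{t-1}$-measurable, and given $\mathcal E_{t-1}$ the variable $d_i-d_j$ is exactly normal. Its standard deviation is $|\sqrt{h_i}-\sqrt{h_j}|/q_1$ if $A_t=1$, and $\sqrt{h_l}/q_l$ if $A_t=l\in\{i,j\}$. Under the first two conditions in (\ref{land}), each of these is at least
$$(1-O(\alpha))\,\frac{\sigma_1\sqrt{h_i}}{n_1}\cdot\frac{\Delta_i(\Delta_j-\Delta_i)}{\Delta_j^2}.$$
The standard normal density is at most $1/\sqrt{2\pi}<1/2$. Hence, for small $\alpha$,
$$P(H_t\mid\mathcal E_{t-1})\le\kappa_{ij}\ed\frac{\Delta_j^2}{2\sigma_1(\Delta_j-\Delta_i)},$$
and at most $\kappa_{ij}T+o(T)$ of these events occur by time $T$.

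To each large close time $t$ with $A_{t+1}=1$, assign the last $t'\le t$ with $A_{t'}\in\{1,i,j\}$. The posteriors of these three alternatives agree at $t'$ and $t$, so $H_{t'}$ occurs. The assignment is injective, because $A_{t+1}=1$. Summing over pairs, the leader receives at most $\kappa T+o(T)$ replications at close times up to $T$. By Lemma~\ref{rule}(ii), at its last other replication before $T$ we had $q_1\le\max_{j\ge2}q_j+O(1)$. Thus at time $T$,
$$n_1\le\sigma_1\max_{j\ge2}q_j+\kappa T+o(T),$$
which proves (\ref{sup}).

Put $g=\Gamma(r)$. Lemma~\ref{rule}(iii) and (\ref{sup}) give $r_j\le gn_j^\circ$ and $gn_1^\circ\le r_1\le gn_1^\circ+\kappa$. Summing gives $g\sum_in_i^\circ\ge1-\kappa$. Since $\kappa$ is proportional to $s$ and $n^\circ$ to $s^{-2}$, we get $r_1=gn_1^\circ(1+O(s))$. Finally, $\Delta_j^2h_j(r)\ge g$ implies
$$r_j\ge\frac{g\sigma_j^2}{\Delta_j^2-\sigma_1^2g/r_1}=gn_j^\circ(1-O(s)).$$
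Normalizing proves the second assertion.
\end{IEEEproof}

\noindent\textbf{Remark.} For $k=2$ we have $\kappa=0$, so AOAP is rate-optimal. For $k\ge3$, the difference in (\ref{sup}) is positive at $r^*$ and does not depend on $s$. So for every $\sigma$ and $\bar\mu$, the vector $r^*$ is not even a limit point when $s$ is small. For example, take unit variances and $\mu=(0,-0.004,-0.005)$. Then $r^*\approx(0.4282,0.3855,0.1863)$ and $r_1^*-r_2^*>0.04$, whereas $\kappa=0.0125$.

\subsection{Nearly Tied Inferior Alternatives}
When two inferior means are nearly equal, AOAP errs in the opposite direction.

\begin{theorem}\label{tie}
Fix $k\ge3$, $\sigma$, a compact interval $I\subset(0,\infty)$ and $\alpha>0$. There is $\eta_0>0$ with the following property. If all $\Delta_l\in I$, and $0<|\mu_i-\mu_j|\le\eta_0$ for some $i,j\ge2$, then under AOAP
$$\liminf_{t\to\infty}r_1^{(t)}\ge1-\alpha,\qquad\limsup_{t\to\infty}\Gamma(r^{(t)})\le\alpha\Gamma^*\qquad a.s.$$
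\end{theorem}
\begin{IEEEproof}
Put $\eta=|\mu_i-\mu_j|$, and assume $\eta\le1$. The positive constants $c,c_0,C$ depend only on $k,\sigma,I$. We take $t$ large, so that in particular $\omega_t\le\eta$. By Lemma~\ref{rule}(iii), (\ref{h}) and $\Delta_l^2h_l(n)\ge\gamma_t$, for all $l\ge2$,
\begin{equation}\label{comp}
c\gamma_t\le n_l\le C\gamma_t,\qquad n_1\ge c\gamma_t,\qquad c_0\le\beta_{l,l}\le C,\qquad b_{l,1}\ge c(\gamma_t/t)^2.
\end{equation}

We first show that sampling the leader barely moves $Y_t\ed G_i(t)-G_j(t)$. Write $v_l=\sigma_l^2/n_l$. When $j$ is sampled, $G_j\le G_i$, so $v_1+v_i\le(1+C\eta)(v_1+v_j)$. As $v_1\le Cv_j$, this gives $v_i\le(1+C\eta)v_j$. With a larger $C$, the bound survives that replication, and it persists until the next replication of $j$ because $v_i$ cannot increase. By symmetry, $v_i/v_j=1+O(\eta)$ for all large $t$. Hence $G_i/G_j$ and $\beta_{i,1}/\beta_{j,1}$ are $1+O(\eta)$. With Lemma~\ref{inc},
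\begin{equation}\label{slow}
|Y_t|\le C\eta t,\qquad\quad|Y_{t+1}-Y_t|\le C\eta(1+Z_{t+1}^2)\quad\text{if }A_{t+1}\notin\{i,j\}.
\end{equation}

Fix $\rho\in(0,1)$, and suppose that $r_i^{(T)}\ge2\rho$ for arbitrarily large $T$. Let $T'$ be the first time at which $t_i\ge\rho T$. Then $i$ is sampled at least $\rho T-1$ times between $T'$ and $T$. On this interval, (\ref{comp}) gives $\min(b_{i,1},b_{j,1})\ge w\ed c\rho^2$. So by Lemma~\ref{rule}(i), $j$ is sampled only when $Y_t\ge w$, and $i$ only when $Y_t\le-w$.

Let $\varphi(y)=|y|+M\min(|y|/w,1)$. For $y\ge w$, $\beta\in[c_0,C]$ and $X=y-\beta+2\sqrt\beta Z$,
$$\E\varphi(X)-\varphi(y)\le-\beta+2\,\E X^--\frac M2P(|X|\le w/2).$$
The term $2\,\E X^-$ is bounded, and it is at most $c_0/2$ when $y$ exceeds some $R$. For $w\le y\le R$, the last probability is bounded below. We can thus choose $M$, depending on $\rho$ but not on $\eta$, so that the right side is at most $-c_0/2$ in all cases.

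By Lemma~\ref{inc}, $X$ describes the update of $Y_t$ when $j$ is sampled, and of $-Y_t$ when $i$ is sampled, up to an error $C\eta(1+Z_{t+1}^2)$. The function $\varphi$ is even and has Lipschitz constant $1+M/w$. Summing its increments from $T'$ to $T$, and using (\ref{slow}) and the martingale strong law, we obtain
$$0\le\varphi(Y_T)\le M-\frac{c_0}2(\rho T-1)+C(1+M/w)\eta T+o(T).$$
This is impossible if $\eta$ is below a threshold depending only on $k,\sigma,I,\rho$. Hence $\limsup r_i^{(t)}\le2\rho$. By (\ref{comp}), $\limsup(1-r_1^{(t)})\le C\rho$ and $\limsup\Gamma(r^{(t)})\le C\rho$. Since $\Gamma^*\ge c$, taking $\rho$ small completes the proof.
\end{IEEEproof}

\noindent\textbf{Remark.} Equal allocation always has $\Gamma\ge\Gamma^*/k$, by monotonicity and homogeneity. So for every $\sigma$, there are open sets of means on which the rate of AOAP is smaller than that of equal allocation by any prescribed factor.

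\section{Conclusion}\label{con}
Within the soft-minimum family, one-step-ahead optimality and rate optimality are compatible exactly when the temperature diverges sublinearly. AOAP misses this condition, and look-ahead on the exact PCS or EOC behaves like the constant temperature two. Replacing the minimum in AOAP by $V_{\sqrt t}$ restores rate optimality at the same order of cost per step, and extends it to subset selection and ranking.

Several questions remain. Theorem~\ref{main}(b) leaves out a null set of instances. For a prescribed variance vector, such as equal variances, we have shown failure of AOAP only on open sets of means. We have not proved that the ratios of AOAP converge at every instance. It would also be useful to treat unknown variances, and look-ahead that averages over the next observation in place of certainty equivalence.

\begin{thebibliography}{99}
\bibitem{ocba} C.-H. Chen, J. Lin, E. Y\"ucesan, and S. E. Chick, ``Simulation budget allocation for further enhancing the efficiency of ordinal optimization,'' \emph{Discrete Event Dyn. Syst.}, vol.~10, 2000.
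\bibitem{gj} P. Glynn and S. Juneja, ``A large deviations perspective on ordinal optimization,'' in \emph{Proc. Winter Simulation Conf.}, 2004.
\bibitem{kg} P. I. Frazier, W. B. Powell, and S. Dayanik, ``A knowledge-gradient policy for sequential information collection,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008.
\bibitem{gk} A. Garivier and E. Kaufmann, ``Optimal best arm identification with fixed confidence,'' in \emph{Proc. COLT}, 2016.
\bibitem{russo} D. Russo, ``Simple Bayesian algorithms for best-arm identification,'' \emph{Oper. Res.}, vol.~68, 2020.
\bibitem{cr19} Y. Chen and I. O. Ryzhov, ``Complete expected improvement converges to an optimal budget allocation,'' \emph{Adv. Appl. Probab.}, vol.~51, 2019.
\bibitem{cr23} Y. Chen and I. O. Ryzhov, ``Balancing optimal large deviations in sequential selection,'' \emph{Management Sci.}, vol.~69, 2023.
\bibitem{qy} C. Qin and W. You, ``Dual-directed algorithm design for efficient pure exploration,'' arXiv:2310.19319.
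\bibitem{wtp} P.-A. Wang, R.-C. Tzeng, and A. Proutiere, ``Fast pure exploration via Frank--Wolfe,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{ryzhov} I. O. Ryzhov, ``On the convergence rates of expected improvement methods,'' \emph{Oper. Res.}, vol.~64, 2016.
\bibitem{pccf} Y. Peng, E. K. P. Chong, C.-H. Chen, and M. C. Fu, ``Ranking and selection as stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018. Theorem numbers refer to arXiv:1710.02619.
\bibitem{zpzz} G. Zhang, Y. Peng, J. Zhang, and E. Zhou, ``Asymptotically optimal sampling policy for selecting top-$m$ alternatives,'' arXiv:2111.15172.
\bibitem{lgs} Y. Li, S. Gao, and Z. Shi, ``Asymptotic optimality of myopic ranking and selection procedures,'' arXiv:2211.14723.
\bibitem{gr} M. Goldberger and N. Rudi, ``A simple and general approach to top-$k$ selection,'' arXiv:2610.26407.
\bibitem{menard} P. M\'enard, ``Gradient ascent for active exploration in bandit problems,'' arXiv:1905.08165.
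\bibitem{lqy} X. Liu, C. Qin, and W. You, ``Pure exploration via Frank--Wolfe self-play,'' arXiv:2509.19901.
\bibitem{nesterov} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol.~103, 2005.
\bibitem{mjk} M. Mutn\'y, T. Janik, and A. Krause, ``Active exploration via experiment design in Markov chains,'' arXiv:2206.14332.
\bibitem{fb} X. Fei and J. Branke, ``Annealed entropic allocation for ranking and selection,'' preprint, 2026 (cited from memory).
\bibitem{hk} P. J. Hunt and T. G. Kurtz, ``Large loss networks,'' \emph{Stochastic Process. Appl.}, vol.~53, 1994.
\bibitem{wz} D. Wu and E. Zhou, ``Analyzing and provably improving fixed budget ranking and selection algorithms,'' arXiv:1811.12183.
\bibitem{lw} Z. Li and Y. Wan, ``Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations,'' arXiv:2611.41669.
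\end{thebibliography}
\end{document}
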